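# Bayesian sieve method for piece-wise regression over convex classes of small entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression on a randomized uniform design, with a regression function whose pieces belong to a known convex class $\mathcal S\subset L^2[0,1]$. The only assumption on this class is that its metric entropy is $O(\varepsilon^{-1/\beta})$ for some $\beta>1$. We construct a sieve prior with log-concave pieces whose posterior contracts in the empirical norm at rate $((p+1)/n)^{\beta/(2\beta+1)}$, for any unknown number $p<n$ of arbitrarily spaced change-points. No faster rate holds uniformly over such classes. Suppose further that the jumps are separated, bounded away from zero and located outside a set of vanishing measure. Then, with a slightly heavier penalty on $p$, their number is posterior consistent, and their locations have the same posterior limit at scale $1/n$ as for steps of known heights. The uniform rate fails for $\beta<1$, the conclusions on change-points fail for $\beta\le1$, and both fail without convexity.

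*MSC:* 62G08, 62G20, 62C10, 52A23

*Keywords:* Change-point; Metric entropy; Sieve; Log-concave prior; Posterior contraction rate; Slicing theorem

## 1. Introduction

In the piece-wise regression model

$$y_i=s^0(t_i)+\sigma\xi_i,\qquad s^0=\sum_{j=0}^{p_0}s_j^0\,\mathbf 1_{(\tau_j^0,\tau_{j+1}^0]},\qquad i=1,\dots,n,\tag{1}$$

the $\xi_i$ are independent standard Gaussian variables, $\sigma>0$ is known, $\tau_0^0=0$ and $\tau^0_{p_0+1}=1$. The unknowns are the number $p_0$ of change-points, their locations $\tau_j^0$, and the pieces $s_j^0$, which belong to a class $\mathcal S$.

The model is well understood for particular classes. For constant pieces, see Lian (2010) and Verzelen et al. (2023). For smooth pieces, see Korostelev (1987), Spokoiny (1998) and Wu and Zhou (2024). Posterior limits at scale $1/n$ are known in parametric models (Ibragimov and Has'minskii, 1981; Grønneberg et al., 2026) and for support boundaries with a smooth nuisance (Kleijn and Knapik, 2012). All these results rest on explicit assumptions about the local behaviour of the unknown function.

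Yi and Wang (2017) proposed to treat an abstract class $\mathcal S$ through its metric entropy $\log N(\varepsilon,\mathcal S,\|\cdot\|_2)$, where $N$ denotes the covering number. For the class $\mathcal S(\delta)$ of piece-wise functions with segments of length at least $\delta$, their bound is

$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|_2)\le\frac2\delta\log N\Big(\frac{\delta\varepsilon}2,\mathcal S,\|\cdot\|_2\Big)+\frac2\delta\log\frac1\varepsilon+C.\tag{2}$$

For fixed, known $\delta$, and under further assumptions, they obtain posterior consistency for $p_0$. They also obtain the nonparametric rate, up to a logarithm, for the function and for the locations.

This raises the question of how much of change-point theory follows from entropy alone. There is reason to expect very little. Entropy in $L^2$ is unchanged by every rotation of $L^2$, so it appears to say nothing about restrictions to segments, values at points, or the difference between a piece and a jump. Nor does it supply a sieve. We show that for convex classes it provides all of these, as soon as its exponent is below one.

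Our contributions are the following.

1. For a convex class, an entropy bound $O(\varepsilon^{-1/\beta})$ with $\beta>1$ in one $L^2$ space implies a uniform entropy bound with the same exponent and scale-dependent envelopes. The entropy of the piece-wise model is then at most linear in the number of pieces (Theorems 2.1 and 2.2).
2. Every such class has a sieve prior with log-concave pieces that attains the rate $((p_0+1)/n)^{\beta/(2\beta+1)}$ on a randomized uniform design. There is no logarithm and no spacing condition (Theorem 3.1).
3. For separated, non-vanishing jumps at most locations, a slightly more heavily penalized version finds $p_0$ and has the parametric posterior limit for the locations (Theorem 3.2).
4. The rate is the best possible given only the entropy. Convexity cannot be dropped, and the threshold $\beta=1$ cannot be lowered (Theorem 3.3).

For bounded $p_0$, the rate for the function alone can be reached by priors on finite nets, in the manner of Ghosal et al. (2000). That argument does not give the dependence on $p_0$, the log-concavity, or the results on change-points. The theory of series priors (Arbel et al., 2013; Shen and Ghosal, 2015), Gaussian priors (van der Vaart and van Zanten, 2008) and Laplace-type priors (Agapiou et al., 2021) starts from a given basis or covariance. Here the basis and the prior are built from the geometry of $\mathcal S$, using the solution of Bourgain's slicing problem by Klartag and Lehec (2025).

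Section 2 states the assumption and the entropy bounds. Section 3 gives the statistical results, and Section 4 discusses their scope. Section 5 contains the proofs.

## 2. Metric entropy of the piece-wise model

We consider classes $\mathcal S\subset L^2[0,1]$ such that

$$\sup_{s\in\mathcal S}\|s\|_2\le A,\qquad \log N(\varepsilon,\mathcal S,\|\cdot\|_2)\le A\varepsilon^{-1/\beta}\quad(0<\varepsilon\le1).\tag{3}$$

**Assumption A.** The class $\mathcal S$ is convex and satisfies (3) with $\beta>1$.

Hölder and Sobolev balls of order $\beta>1$ satisfy this assumption. Up to the value of $A$, it is preserved by Minkowski sums, by convex hulls of finite unions, and by every bounded linear operator on $L^2$. The members of $\mathcal S$ may therefore be unbounded and nowhere continuous.

Unless stated otherwise, $C$ denotes a constant depending only on $\beta$, $A$ and $\sigma$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. A point $t$ is a Lebesgue point of $s$ if $(2h)^{-1}\int_{t-h}^{t+h}|s-c|\to0$ for some $c$ as $h\downarrow 0$. At such a point, $s(t)$ means $c$.

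**Theorem 2.1.** *Under Assumption A there is a Borel set $T\subset(0,1)$ of measure one, every point of which is a Lebesgue point of every $s\in\mathcal S$. Moreover, there are*

- *nested spaces $\mathcal V_k$ of trigonometric polynomials with $\dim\mathcal V_k\le8k^{\beta/(\beta-1)}$,*
- *symmetric log-concave probability measures $\mu_k$ on $\mathcal V_k$,*
- *functions $F_k\ge0$ with $\|F_k\|_2\le C$,*

*indexed by $k=1,2,\dots$, with the following property. For every probability measure $Q$ on $T$, every finite Borel partition $I_0,\dots,I_p$ of $T$, and all $s_0,\dots,s_p\in\mathcal S\cup\{0\}$,*

$$\mu_k^{\otimes(p+1)}\Big\{(f_0,\dots,f_p):\Big\|\sum_{j=0}^p(f_j-s_j)\mathbf 1_{I_j}\Big\|_Q\le k^{-\beta}\|F_k\|_Q\Big\}\ge e^{-C(p+1)k}.\tag{4}$$

*In particular,*

$$\sup_Q\ \log N\big(2k^{-\beta}\|F_k\|_Q,\ \mathcal S,\ \|\cdot\|_Q\big)\le Ck.\tag{5}$$

Inequality (5) is a uniform entropy condition of the kind usually assumed in empirical process theory (van der Vaart and Wellner, 1996), except that the envelope depends on the scale. Here it is deduced from the entropy under a single measure. The important feature of (4) is that the radius does not grow with the number of pieces.

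Let $\mathcal S^p$ be the set of functions $\sum_{j=0}^ps_j\mathbf 1_{(\tau_j,\tau_{j+1}]}$ with $s_j\in\mathcal S$ and $0=\tau_0\le\tau_1\le\dots\le\tau_{p+1}=1$.

**Theorem 2.2.** *Under Assumption A, for all $p\ge0$ and $0<\varepsilon\le1$,*

$$\log N(\varepsilon,\mathcal S^p,\|\cdot\|_2)\le C(p+1)\,\varepsilon^{-1/\beta}.$$

For comparison, (2) gives the order $(p+1)^{1+1/\beta}\varepsilon^{-1/\beta}$ when $\delta\asymp1/(p+1)$, and it deteriorates as the spacing shrinks.

## 3. Main results

**Design.** A hypothesis in $L^2$ cannot control values on a prescribed finite set, so we randomize the uniform design. Each $t_i$ is uniformly distributed on $((i-1)/n,i/n]$, and the design is independent of the noise. The $t_i$ may depend on one another in any way; one example is a regular grid with a single random shift. Write $\mathcal D_n=\{(t_i,y_i)\}_{i\le n}$ and $\|f\|_n^2=n^{-1}\sum_if(t_i)^2$, so that $\mathbb E\|f\|_n^2=\|f\|_2^2$.

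**Prior.** For $0\le p<n$, put

$$\varepsilon_{n,p}=\Big(\frac{p+1}n\Big)^{\beta/(2\beta+1)},\qquad r_p=n\varepsilon_{n,p}^2,$$

and let $k_p$ be the largest power of two not exceeding $(n/(p+1))^{1/(2\beta+1)}$. Given $\lambda\ge1$, the prior $\Pi$ is defined in three steps.

- Draw $p\in\{0,\dots,n-1\}$ with probability proportional to $e^{-\lambda r_p}$.
- Draw $\tau_1<\dots<\tau_p$ uniformly among the $p$-element subsets of $\{1/n,\dots,(n-1)/n\}$.
- Draw the pieces $s_0,\dots,s_p$ independently from $\mu_{k_p}$, and set $s=\sum_js_j\mathbf 1_{(\tau_j,\tau_{j+1}]}$.

**Theorem 3.1.** *Under Assumption A, for every $\eta>0$ there is $M=M(\eta,\beta,A,\sigma)$ such that, for all $0\le p_0<n$ and $\lambda\ge1$,*

$$\sup_{s^0\in\mathcal S^{p_0}}\mathbb E\,\Pi\big(\|s-s^0\|_n>M\sqrt\lambda\,\varepsilon_{n,p_0}\mid\mathcal D_n\big)\le\eta.$$

With $\lambda=1$, having $p_0$ unknown change-points costs no more than dividing the sample size by $p_0+1$.

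We now turn to the change-points themselves. For $\tau_j^0\in T$, let

$$\theta_j=\frac{s_j^0(\tau_j^0)-s_{j-1}^0(\tau_j^0)}\sigma,\qquad i_j=\#\{i:t_i\le\tau_j^0\},\qquad h_j=n\tau_j-i_j.$$

Thus $\theta_j$ is the standardized jump, and $h_j$ is the error of $\tau_j$ counted in observations. Define $Z_j(0)=0$ and, for integers $h\ge1$,

$$Z_j(h)=\sum_{i_j<i\le i_j+h}\Big(-\theta_j\xi_i-\frac{\theta_j^2}2\Big),\qquad Z_j(-h)=\sum_{i_j-h<i\le i_j}\Big(\theta_j\xi_i-\frac{\theta_j^2}2\Big).$$

Let $\pi_j$ be the probability distribution on the integers $|h|\le\sqrt n$ proportional to $e^{Z_j(h)}$. This is the posterior of $h_j$, under a flat prior, for a single step whose two heights are known.

**Theorem 3.2.** *Let Assumption A hold, and let $\lambda=\lambda_n\to\infty$ with $\lambda_n\le\log n$. There are sets $T_n\subset T$, independent of $s^0$ and with Lebesgue measure tending to one, for which the following holds. Fix $\delta,\Delta>0$ and $M_n\to\infty$. Uniformly over all truths in (1) with*

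$$\tau_{j+1}^0-\tau_j^0\ge\delta\quad(0\le j\le p_0),\qquad \tau_j^0\in T_n,\quad|\theta_j|\ge\Delta\quad(1\le j\le p_0),$$

*we have*

$$\mathbb E\,\Pi\Big(p=p_0,\ \ \max_j|\tau_j-\tau_j^0|\le\frac{M_n}n,\ \ \|s-s^0\|_n\le M_nn^{-\beta/(2\beta+1)}\ \Big|\ \mathcal D_n\Big)\to1\tag{6}$$

*and*

$$\mathbb E\,\big\|\Pi\big((h_1,\dots,h_{p_0})\in\cdot\mid p=p_0,\mathcal D_n\big)-\pi_1\otimes\dots\otimes\pi_{p_0}\big\|_{\rm TV}\to0.\tag{7}$$

The prior uses neither $\delta$ nor $\Delta$. Some locations have to be excluded, because $\mathcal S$ may itself contain a step such as $\mathbf 1_{(1/2,1]}$.

The last theorem shows that the rate and the threshold are sharp.

**Theorem 3.3.** *For each $\beta>0$ there are constants $A_\beta$ and $c=c(\beta,\sigma)>0$ with the following properties.*

*(a) Let $p\ge0$. In each of the three cases below, there is a class $\mathcal S$, depending on $n$ and $p$, that satisfies (3) with $A=A_\beta$ and*

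$$\inf_{\hat s}\sup_{s^0\in\mathcal S^p}\mathbb E\|\hat s-s^0\|_n^2\ge c\,(p+1)^{2\kappa/(2\beta+1)}\varepsilon_{n,p}^2.$$

*The same class has $\log N(\varepsilon,\mathcal S^p,\|\cdot\|_2)\ge c(p+1)^{1+\kappa/\beta}\varepsilon^{-1/\beta}$ for some $\varepsilon\le1$.*

1. *$\kappa=0$ and $\mathcal S$ is convex, for any $\beta$ and any $n>p$.*
2. *$\kappa=\min(1/2,1-\beta)$ and $\mathcal S$ is convex, for $\beta<1$ and $n\ge n_0(p,\beta)$.*
3. *$\kappa=1/2$ and $\mathcal S$ need not be convex, for any $\beta$ and $n\ge n_0(p,\beta)$.*

*(b) There is a class satisfying (3), convex when $\beta\le1$, such that for every $\tau\in(0,1)$ some truth with a single unit jump at $\tau$ equals a truth with no change-point.*

## 4. Discussion

For convex classes, an entropy exponent below one can take the place of smoothness in all three tasks: estimating the function, counting its jumps and locating them. The proofs of (4) and (5) use the interval only to choose a trigonometric basis and to identify point values. With any other basis, and suitable versions of the functions, they apply on any probability space whose $L^2$ space is separable.

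Several limitations remain. The prior depends on $\mathcal S$ and $n$. It adapts to the number and spacing of the change-points, but not to $\beta$. Given the change-points, the posterior is log-concave, but we give no efficient way of computing the sieve. The loss is the empirical norm.

The rate of Theorem 3.1 is optimal over all classes satisfying Assumption A, although a particular class may allow a faster rate when $p_0$ grows. We have not determined whether Theorem 2.2 and the rate of Theorem 3.1 extend to $\beta=1$.

## 5. Proofs

Products, convolutions and linear images of log-concave measures are log-concave. We use two further facts.

**Slicing theorem** (Klartag and Lehec, 2025, Theorem 1.2 and Eq. (6)). If $V$ has a log-concave density on $\mathbb R^d$ with differential entropy $\operatorname{Ent}(V)$, then $(\det\operatorname{Cov}V)^{1/(2d)}\le C_0e^{\operatorname{Ent}(V)/d}$, where $C_0$ is absolute. In particular, if $V$ takes values in $B$, then

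$$(\det\operatorname{Cov}V)^{1/(2d)}\le C_0\operatorname{vol}(B)^{1/d}.\tag{8}$$

**Borell's inequality** (see Brazitikos et al., 2014, Theorem 2.4.6). For a log-concave vector $W$, a seminorm $[\cdot]$ and $u\ge1$,

$$\mathbb P\big([W]>C_0u\,(\mathbb E[W]^2)^{1/2}\big)\le e^{-u}.\tag{9}$$

Several ideas below have precedents. Passing from small-ball probabilities to entropy follows Kuelbs and Li (1993). Changes of density go back to Maurey (1974). Repeated halving of the dimension is a standard device of V. Milman (see Pisier, 1989). The translation of a measure attached to a convex body, and the random dimension reduction in Lemma 5.2, are adapted from work on dual Sudakov inequalities (Mendelson et al., 2019).

### 5.1. Construction of the sieve

Let $K$ be the closure of $\{as-bs':s,s'\in\mathcal S,\ a,b\ge0,\ a+b\le1\}$. It is compact, convex and symmetric, and it contains $\mathcal S$. Discretizing $a,b,s,s'$ gives $\log N(\varepsilon,K,\|\cdot\|_2)\le C\varepsilon^{-1/\beta}$ for $\varepsilon\le1$. We write $P_G$ for the orthogonal projection onto $G$, and $\mathcal L$ for the law of a random vector.

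**Lemma 5.1.** *The space $L^2[0,1]$ is an orthogonal sum of spaces $G_l$ of trigonometric polynomials. Their dimensions $d_l$ are powers of two, and each power occurs at most four times. For each $l$ there are a compact set $K_l$ with $P_{G_l}K\subset K_l\subset G_l$ and a symmetric log-concave vector $U_l\in K_l$ such that*

$$\mathbb E\|U_l\|_2^2\le Cd_l^{-2\beta},\tag{10}$$

$$\mathcal L(x+aU_l)\le(1+1/a)^{2d_l}\,\mathcal L\big((1+a)U_l\big)\qquad(x\in K_l,\ a>0).\tag{11}$$

**Proof.** We first find a block of dimension $d$ inside any subspace $E$ of dimension $2d$. Let $B_E$ be the unit ball of $E$, and let $V$ be uniform on the convex body $B=P_EK+d^{-\beta}B_E$. For $x\in B$, convexity gives $x+aB\subset(1+a)B$. Comparing the two uniform densities,

$$\mathcal L(x+aV)\le(1+1/a)^{2d}\,\mathcal L((1+a)V).$$

Let $\lambda_1\ge\dots\ge\lambda_{2d}$ be the eigenvalues of $\operatorname{Cov}V$. Let $G'$ be spanned by the first $d$ eigenvectors and $G$ by the others. The set $P_{G'}B$ is covered by $e^{Cd}$ balls of radius $2d^{-\beta}$. Hence $\operatorname{vol}(P_{G'}B)^{1/d}\le Cd^{-\beta-1/2}$. Applying (8) to $P_{G'}V$ gives

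$$\lambda_d\le(\lambda_1\cdots\lambda_d)^{1/d}\le Cd^{-2\beta-1}.$$

So $U=P_GV$ satisfies $\mathbb E\|U\|_2^2\le d\lambda_d\le Cd^{-2\beta}$. By projection, it also satisfies (11) with the set $P_GB$.

Next we split the trigonometric basis into consecutive groups spanning $E_1,E_2,\dots$. Put $D_{-1}=D_0=1$. By compactness, we can choose $D_i=\dim E_i$ recursively as a power of two, with $D_i\ge2D_{i-1}$ and

$$\sup_{x\in K}\|x-P_{E_1+\dots+E_i}x\|_2\le D_{i-1}^{-\beta}.$$

Then $\|P_{E_i}x\|_2\le(1+A)D_{i-2}^{-\beta}$ for all $x\in K$ and $i\ge1$.

Apply the first step to $E_i$, then to the remaining half $G'$, and so on, until the remaining space has dimension $D_{i-2}$. Take this space as one more block. In it, let $K_l$ be the ball of radius $(1+A)D_{i-2}^{-\beta}$ and let $U_l$ be uniform on $K_l$. Both (10) and (11) hold for this block too.

The group $E_i$ yields the dimensions $D_i/2,D_i/4,\dots,D_{i-2}$, and $D_{i-2}$ once more. A given $d$ satisfies $D_{i-2}\le d<D_i$ for at most two indices $i$, and $d=D_{i-2}$ for at most two. ∎

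### 5.2. Proof of Theorem 2.1

Take the $U_l$ independent, and put $v_l(t)=(\mathbb EU_l(t)^2)^{1/2}$. By (10), $\|v_l\|_2\le Cd_l^{-\beta}$.

*Point values.* For $x\in K_l$, Jensen's inequality and (11) with $a=d_l$ give

$$|x(t)|\le\mathbb E|x(t)+d_lU_l(t)|\le e^2(1+d_l)v_l(t)\le15\,d_lv_l(t).$$

Define $R_L=15\sum_{d_l>L}d_lv_l$ and $F=R_0$. Since $\beta>1$,

$$\|F\|_2\le C,\qquad\|R_L\|_2\le CL^{1-\beta}\quad(L\ge1).\tag{12}$$

Let $T$ consist of the $t\in(0,1)$ at which $F(t)<\infty$ and, for every $L\in\mathbb N$, the local averages of $R_L$ converge to $R_L(t)$. This set has measure one.

Let $\bar K$ be the set of sums $\sum_lx_l$ with $x_l\in K_l$. These series converge absolutely on $T$ and in $L^2$. Writing $s=\sum_lP_{G_l}s$ shows that $\mathcal S\cup\{0\}\subset\bar K$.

The partial sums over $d_l\le L$ form a bounded set in a finite-dimensional space of trigonometric polynomials. They therefore have a common Lipschitz constant $C_L$, which may depend on $\mathcal S$. Thus

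$$\sup_{f\in\bar K}|f(t)-f(\tau)|\le C_L|t-\tau|+R_L(t)+R_L(\tau)\qquad(t,\tau\in T).\tag{13}$$

Average over $t$ in a shrinking interval around $\tau$, and then let $L\to\infty$. This shows that each $\tau\in T$ is a Lebesgue point of each $f\in\bar K$, with the value given by the series.

*The measures.* Put $q_k=k^{\beta/(\beta-1)}$, $\mathcal V_k=\bigoplus_{d_l\le q_k}G_l$ and $\gamma=(1+\beta)/2\in(1,\beta)$. Then $\dim\mathcal V_k\le8q_k$. Define

$$a_l=\begin{cases}(d_l/k)^{\beta+1},&d_l\le k,\\ (d_l/k)^{\gamma},&d_l>k,\end{cases}\qquad W_k=\sum_{d_l\le q_k}a_lU_l,\qquad \mu_k=\mathcal L\Big(\sum_{d_l\le q_k}U_l+W_k\Big).\tag{14}$$

The measure $\mu_k$ is symmetric and log-concave. Each power of two occurs at most four times among the $d_l$, so

$$\sum_l2d_l\log(1+1/a_l)\le C\sum_{d_l\le k}d_l\log\frac{ek}{d_l}+2k\sum_{d_l>k}\Big(\frac k{d_l}\Big)^{\gamma-1}\le Ck$$

and

$$\mathbb E\|W_k\|_2^2\le Ck^{-2\beta}\Big\{\sum_{d_l\le k}\Big(\frac{d_l}k\Big)^2+\sum_{d_l>k}\Big(\frac k{d_l}\Big)^{2(\beta-\gamma)}\Big\}\le Ck^{-2\beta}.\tag{15}$$

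The first bound, (11) and independence give

$$\mathcal L(P_{\mathcal V_k}s+W_k)\le e^{Ck}\mu_k\qquad(s\in\bar K).\tag{16}$$

Define $F_k(t)=2k^\beta\{\mathbb EW_k(t)^2+R_{q_k}(t)^2\}^{1/2}$. By (12) and (15), $\|F_k\|_2\le C$. Since $W_k$ is centred,

$$\mathbb E\big(P_{\mathcal V_k}s(t)+W_k(t)-s(t)\big)^2\le\tfrac14k^{-2\beta}F_k(t)^2\qquad(s\in\bar K,\ t\in T).$$

The right side does not depend on $s$. Let $f_j=P_{\mathcal V_k}s_j+W_k^{(j)}$, with independent copies $W_k^{(j)}$ of $W_k$. Integrating over each $I_j$ and summing,

$$\mathbb E\Big\|\sum_j(f_j-s_j)\mathbf 1_{I_j}\Big\|_Q^2\le\tfrac14k^{-2\beta}\|F_k\|_Q^2.$$

By Markov's inequality, $(f_0,\dots,f_p)$ lies in the set in (4) with probability at least $3/4$. By (16), its law is at most $e^{C(p+1)k}\mu_k^{\otimes(p+1)}$. This proves (4).

Now fix the partition. If two functions $\sum_js_j\mathbf 1_{I_j}$ are more than $2k^{-\beta}\|F_k\|_Q$ apart, the corresponding sets in (4) are disjoint. Taking a maximal separated family gives

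$$\log N\Big(2k^{-\beta}\|F_k\|_Q,\ \Big\{\sum_js_j\mathbf 1_{I_j}:s_j\in\mathcal S\Big\},\ \|\cdot\|_Q\Big)\le C(p+1)k.\tag{17}$$

The case $p=0$ is (5). ∎

### 5.3. Proof of Theorem 2.2

We may assume $p\ge1$. Divide $[0,1]$ into $m\le Cp/\varepsilon^2$ intervals, on each of which $\int F^2\le\varepsilon^2/(16p)$. Round every change-point down to the nearest endpoint. This alters a member of $\mathcal S^p$ on at most $p$ intervals, by at most $2F$. The change in $L^2$ is therefore at most $\varepsilon/2$.

There are at most $\binom{m+p}p\le(C/\varepsilon^2)^p$ rounded partitions. For each, apply (17) with $Q$ equal to Lebesgue measure and $k=\lceil(C/\varepsilon)^{1/\beta}\rceil$, to get a cover of radius $\varepsilon/2$. The total entropy is at most

$$p\log(C/\varepsilon^2)+C(p+1)\varepsilon^{-1/\beta}\le C(p+1)\varepsilon^{-1/\beta}.\qquad∎$$

### 5.4. Proof of Theorem 3.1

We follow the test approach of Ghosal and van der Vaart (2007). The next lemma supplies the sets on which the tests are built. Here $|\cdot|$ is the Euclidean norm.

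**Lemma 5.2.** *There is an absolute constant $H$ with the following property. Let $\nu$ be a log-concave probability measure on $\mathbb R^n$, and let $b\ge1$ be an integer with $\nu(|x|^2\le b)\ge e^{-b}$. Then some union of at most $H^b$ balls of radius $2H\sqrt b$ has $\nu$-measure at least $1-e^{-2b}$.*

**Proof.** Let $B$ be the set of $x$ for which the closed ball of radius $H\sqrt b$ about $x$ has measure less than $H^{-b}$. A maximal separated family shows that $B^c$ is covered by at most $H^b$ balls of radius $2H\sqrt b$. It remains to bound $\nu(B)$.

Let $\Gamma$ be a $b\times n$ matrix with independent $N(0,1/b)$ entries, and let $\varphi$ be the standard Gaussian density on $\mathbb R^b$. Put

$$f(y)=\int\varphi(y-\Gamma x)\,d\nu(x),\qquad g(y)=\int_B\varphi(y-\Gamma x)\,d\nu(x).$$

The density $f$ is log-concave, so $f(y/2)\ge\sqrt{f(y)f(0)}$. Hence $\int\sqrt g\le\int\sqrt f\le2^bf(0)^{-1/2}$. Hölder's inequality $(\int g)^3\le(\int\sqrt g)^2\int g^2$ now gives

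$$\nu(B)^3f(0)\le4^b\int g^2.$$

Averaging over $\Gamma$, we have

$$\mathbb Ef(0)=\int\{2\pi(1+|x|^2/b)\}^{-b/2}d\nu(x)\ge e^{-b}(4\pi)^{-b/2}.$$

Splitting according to whether $|x-x'|\le H\sqrt b$, we also have

$$\mathbb E\int g^2=\iint_{B\times B}\{2\pi(2+|x-x'|^2/b)\}^{-b/2}d\nu\,d\nu\le(4\pi)^{-b/2}\{H^{-b}+(\sqrt2/H)^b\}.$$

Thus $\nu(B)^3\le2(4\sqrt2e/H)^b$, which is at most $e^{-6b}$ for large $H$. ∎

Fix $\eta\in(0,1)$. Constants written $C_\eta$ may also depend on $\eta$. Represent $s$ by the vector $x=(s(t_i)/\sigma)_{i\le n}$, and $s^0$ by $x^0$. The likelihood ratio is

$$\Lambda(x)=\exp\big(\langle\xi,x-x^0\rangle-|x-x^0|^2/2\big).$$

Let $\Pi_p$ be the prior given $p$. We work with the unnormalized prior $\tilde\Pi=\sum_pe^{-\lambda r_p}\Pi_p$. From the definitions,

$$p+1\le(p+1)k_p\le r_p,\qquad nk_p^{-2\beta}\le4^\beta r_p,\qquad\log\binom{n-1}p\le(p+1)\log\frac{en}{p+1}\le Cr_p.$$

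In particular, $\tilde\Pi$ has total mass less than one.

Almost surely every $t_i$ lies in $T$, so (4) applies to the empirical measure of the design. Put $\rho_p^2=nk_p^{-2\beta}\|F_{k_p}\|_n^2/\sigma^2$. The $k_p$ are powers of two, and summing a geometric series over their distinct values gives

$$\mathbb E\max_{p:\,r_p\le u}\rho_p^2\le Cu.\tag{18}$$

*The denominator.* On the design, $s^0$ agrees with a function that has pieces in $\mathcal S$ and exactly $p_0$ change-points on the grid. Redundant change-points may be added to achieve this. By (4),

$$\Pi_{p_0}(|x-x^0|\le\rho_{p_0})\ge e^{-Cr_{p_0}}.$$

Jensen's inequality on this ball gives

$$\log\int\Lambda\,d\Pi_{p_0}\ge-Cr_{p_0}-\rho_{p_0}^2/2+\langle\xi,v\rangle,$$

where $v$ does not depend on $\xi$ and $|v|\le\rho_{p_0}$. By (18) and Markov's inequality,

$$\mathbb P\Big(\int\Lambda\,d\Pi_{p_0}\ge e^{-C_\eta r_{p_0}}\Big)\ge1-\eta.\tag{19}$$

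Put $u=(C_\eta+\lambda)r_{p_0}+\log(1/\eta)$. On the event in (19), $\int\Lambda\,d\tilde\Pi\ge e^{-u}$.

*Covering the bulk of the prior.* The values of $p$ with $r_p>4u$ have total weight at most $e^{-2u}\sum_pe^{-r_p/2}\le2e^{-2u}$.

For each remaining pair $(p,\tau)$, the conditional prior law $\nu_{p,\tau}$ of $x$ is log-concave. Use (18), and (4) with all $s_j=0$. They give an integer $b$ with $u\le b\le C_\eta u$ such that

- there are at most $e^b$ remaining pairs;
- on a design event of probability at least $1-\eta$, each of them satisfies $\nu_{p,\tau}(|x|^2\le b)\ge e^{-b}$.

On this event, Lemma 5.2 yields at most $(eH)^b$ balls of radius $2H\sqrt b$. The complement of their union has $\tilde\Pi$-mass at most $3e^{-2u}$.

*Tests.* Call a ball far if its centre $c$ satisfies $\ell=|c-x^0|\ge H'\sqrt b$, where $H'\ge8H$. For such a ball, reject when $\langle y/\sigma-x^0,c-x^0\rangle>\ell^2/2$. The error probabilities, under $x^0$ and under any point of the ball, are at most $e^{-\ell^2/32}$.

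Let $\phi$ be the maximum of these tests. For a large absolute $H'$, its level is at most $e^{-b}$, and its error on every far ball is at most $e^{-2b}$. Given the design, the expectation of $(1-\phi)\Lambda(x)$ is the error under $x$. Therefore

$$\mathbb E\,\Pi\big(|x-x^0|>(H'+2H)\sqrt b\mid\mathcal D_n\big)\le2\eta+e^{-b}+e^u(3e^{-2u}+e^{-2b})\le7\eta.$$

Since $b\le C_\eta\lambda r_{p_0}$ and $\eta$ is arbitrary, the theorem follows. ∎

**Remark 5.3.** The same proof applies with $\Pi_{p_0}$ in place of $\tilde\Pi$. Hence the posterior conditioned on $p=p_0$ satisfies Theorem 3.1 without the factor $\sqrt\lambda$.

### 5.5. Proof of Theorem 3.2

Put $m=\lfloor\sqrt n\rfloor$ and $u_n=r_0\log^2n$. Since $r_0=n^{1/(2\beta+1)}\le n^{1/3}$, we have $u_n=o(m)$. For $\tau\in(0,1)$, define a seminorm by

$$[f]_\tau^2=\max_{1\le h\le2m}\ \frac1h\sum_{i:\,|i-\lceil n\tau\rceil|\le h}f(t_i)^2.$$

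Then $[1]_\tau\le\sqrt3$, and

$$\operatorname{Leb}\{\tau:[f]_\tau>z\}\le C\|f\|_n^2/z^2,\qquad\int_0^1[f]_\tau^2\,d\tau\le C\|f\|_n^2\log n.\tag{20}$$

The first inequality is the weak-type Hardy–Littlewood maximal inequality on $\mathbb Z$. For the second, bound the maximum by twice the sum over powers of two $h<4m$, and integrate each term.

*Step 1: the sets $T_n$.* By (13), for $\tau\in T$,

$$\sup_{f\in\bar K}[f-f(\tau)]_\tau\le\omega_n(\tau):=\inf_{L\in\mathbb N}\Big\{\sqrt3\,C_L\frac{2m+1}n+[R_L]_\tau+\sqrt3R_L(\tau)\Big\}.$$

Let $\bar{\mathbb P}$ be the product of Lebesgue measure for $\tau$ and the law of the design. By (12) and (20), $\omega_n\to0$ in $\bar{\mathbb P}$-probability: first take $L$ large, and then $n$.

Let $z_n(\tau)^2$ be the sum of $\mathbb E_W[W_k]_\tau^2$ over powers of two $k\in[r_0/\log n,r_0]$. Here $\mathbb E_W$ integrates over $W_k$ only. By (15) and (20),

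$$\int u_n^2z_n^2\,d\bar{\mathbb P}\le Cr_0^{2-2\beta}(\log n)^{5+2\beta}\to0,$$

because $\beta>1$. Hence $\zeta_n=\omega_n+u_nz_n$ satisfies $\bar{\mathbb P}(\zeta_n>\eta_n)\le\eta_n^2$ for some positive sequence $\eta_n\to0$. Define

$$T_n=\{\tau\in T:\mathbb P(\zeta_n(\tau)>\eta_n)\le\eta_n\}.$$

By Fubini's theorem and Markov's inequality, $\operatorname{Leb}(T_n)\ge1-\eta_n$.

All limits below are uniform over the truths in the theorem. We have $p_0+1\le1/\delta$. We may therefore work on the design event $\max_j\zeta_n(\tau_j^0)\le\eta_n$, whose probability tends to one.

*Step 2: sets of negligible posterior mass.* Suppose that a set $B_n$, possibly depending on the design, satisfies

$$\tilde\Pi(B_n)\le\exp(-\lambda_nr_{p_0}-b_nr_0)\quad\text{with } b_n\to\infty.$$

Then its posterior mass tends to zero in expectation. This follows from (19), the bound $r_{p_0}\le r_0/\delta$, and the fact that $\Lambda(x)$ has mean one given the design. We apply this twice.

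First, $r_p-r_{p_0}\ge c_\delta r_0$ for $p>p_0$, with $c_\delta>0$. Since $\lambda_n\to\infty$ and $\log n=o(r_0)$, the set $\{p>p_0\}$ is negligible.

Second, let $p\le p_0$. For large $n$, we have $k_p\in[r_0/\log n,r_0]$. By (14), each piece is the sum of a member of $\bar K$ and a copy of $W_{k_p}$. By (9), outside a set of $\tilde\Pi$-mass at most $\delta^{-2}e^{-u_n}$, there are numbers $c_{lj}$ with

$$[s_l-c_{lj}]_{\tau_j^0}\le C\eta_n\qquad(0\le l\le p,\ 1\le j\le p_0).\tag{21}$$

The exceptional set is negligible, because $\lambda_n\le\log n$. The true pieces satisfy the same bound with the constants $s_l^0(\tau_j^0)$.

Finally, Theorem 3.1 shows that, with posterior probability tending to one,

$$\sum_i\big(s(t_i)-s^0(t_i)\big)^2\le u_n=o(m).\tag{22}$$

*Step 3: the number of change-points.* Assume $p\le p_0$, (21) and (22). Write $c_j^-=s_{j-1}^0(\tau_j^0)$ and $c_j^+=s_j^0(\tau_j^0)$.

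Suppose that $s$ uses a single piece $s_l$ on $m$ indices in $(i_j-2m,i_j]$. The triangle inequality on these indices gives

$$\sqrt m\,|c_{lj}-c_j^-|\le C\eta_n\sqrt m+\sqrt{u_n},$$

so $c_{lj}=c_j^-+o(1)$. In the same way, using $s_l$ on $m$ indices in $(i_j,i_j+2m]$ forces $c_{lj}=c_j^++o(1)$.

Since $|c_j^+-c_j^-|\ge\sigma\Delta$, no single piece can be used throughout $(i_j-m,i_j+m]$. So some $n\tau_l$ lies within $m$ of each $i_j$. For large $n$, the $i_j$ are more than $4m$ from one another and from $0$ and $n$. Hence $p=p_0$ and $\max_j|h_j|\le m$.

The piece $s_{j-1}$ is then used on $(i_j-2m,i_j-m]$, and $s_j$ is used on $(i_j+m,i_j+2m]$. Consequently, for a deterministic sequence $\eta_n'\to0$ with $\eta'_n\ge\eta_n$,

$$[s_{j-1}-c_j^-]_{\tau_j^0}+[s_j-c_j^+]_{\tau_j^0}\le\eta_n'\qquad(1\le j\le p_0).\tag{23}$$

Thus the event consisting of $p=p_0$, $\max_j|h_j|\le m$ and (23) has posterior probability tending to one. Together with Remark 5.3, this proves the assertions about $p$ and $s$ in (6).

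*Step 4: the locations.* Condition the posterior on this event and on the pieces. Condition (23) involves only the pieces, and the prior on the locations is uniform. So the $h_j$ are conditionally independent, with weights $e^{\tilde Z_j(h)}$ for $|h|\le m$. Here $\tilde Z_j(0)=0$ and, for $h>0$,

$$\tilde Z_j(h)=\frac1{2\sigma^2}\sum_{i_j<i\le i_j+h}\big\{(y_i-s_j(t_i))^2-(y_i-s_{j-1}(t_i))^2\big\}.$$

For $\tilde Z_j(-h)$, sum over $i_j-h<i\le i_j$ and exchange the two pieces.

Replace $s_{j-1}$ and $s_{j-1}^0$ by $c_j^-$, and replace $s_j$ and $s_j^0$ by $c_j^+$. This turns $\tilde Z_j$ into $Z_j$. All indices involved lie within $|h|$ of $\lceil n\tau_j^0\rceil$. By (23) and the Cauchy–Schwarz inequality,

$$|\tilde Z_j(h)-Z_j(h)|\le C|h|\,\eta_n'\big(\eta_n'+|\theta_j|+[\xi]_{\tau_j^0}\big),$$

where $[\xi]_\tau$ is the seminorm of the noise sequence. By the strong law of large numbers, $[\xi]_\tau$ is bounded in probability, uniformly in $n$ and $\tau$.

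Put $\chi_n=\sqrt{\eta_n'}$. With probability tending to one, the last bound is at most $\chi_n|\theta_jh|$, simultaneously for all $j$, all $h$ and all pieces satisfying (23).

Both sets of weights equal one at $h=0$. On this event, the total variation distance between the conditional law of $h_j$ and $\pi_j$ is therefore at most

$$S_j=\sum_{0<|h|\le m}e^{Z_j(h)}\big(e^{\chi_n|\theta_jh|}-1\big).$$

Now $\mathbb Ee^{Z_j(h)/2}=e^{-\theta_j^2|h|/8}$. Using $e^x-1\le xe^x$ and the subadditivity of the square root,

$$\mathbb E\sqrt{S_j}\le\sum_{h\ne0}(\chi_n|\theta_jh|)^{1/2}\exp\Big(-\frac{\theta_j^2|h|}8+\frac{\chi_n|\theta_jh|}2\Big)\to0,$$

uniformly in $|\theta_j|\ge\Delta$. Averaging over the pieces proves (7).

In the same way, $\mathbb E\,\pi_j(|h|>M)^{1/2}\le\sum_{|h|>M}e^{-\Delta^2|h|/8}$, which tends to zero as $M\to\infty$. Since $|\tau_j-\tau_j^0|\le(|h_j|+1)/n$, this completes the proof of (6). ∎

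### 5.6. Proof of Theorem 3.3

(a) Write $\bar p=p+1$, and put

$$k=\big\lfloor(n\bar p^{\,2\kappa-1})^{1/(2\beta+1)}\big\rfloor,\qquad d=k\bar p.$$

In case 1, we have $k\ge1$ and $d\le n$. In cases 2 and 3, take $n$ so large that $k\ge\max(1,\log\bar p)$ and $d\le n$.

Take $d$ consecutive intervals, each made of $\lfloor n/d\rfloor$ design cells, and group them into $\bar p$ consecutive segments of $k$ intervals. Let $\phi_{ji}$ be the normalized indicator of interval $i$ in segment $j$. These functions are orthonormal for both $\|\cdot\|_2$ and $\|\cdot\|_n$. In each case we choose $\mathcal S$ so that $\mathcal S^p$ contains the cube

$$\Big\{\sum_{j,i}x_{ji}\phi_{ji}:|x_{ji}|\le n^{-1/2}\Big\}.$$

On this cube, the coefficients are observed with independent $N(0,\sigma^2/n)$ errors. The uniform prior on its vertices has Bayes risk at least $cd/n$, and

$$d/n\asymp\bar p^{\,2\kappa/(2\beta+1)}\varepsilon_{n,p}^2.$$

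By a volume comparison, the cube has entropy at least $d$ at a radius $\varepsilon=c\sqrt{d/n}\asymp\bar p^{\,\kappa}k^{-\beta}$. At this radius, $d\asymp\bar p^{\,1+\kappa/\beta}\varepsilon^{-1/\beta}$. This gives both lower bounds. It remains to define $\mathcal S$ and verify (3), with constants depending only on $\beta$.

*Case 1.* Let $\mathcal S=\{\sum_ix_i\sum_j\phi_{ji}:|x_i|\le n^{-1/2}\}$. This set lies in a $k$-dimensional ball of radius $\sqrt{d/n}\le k^{-\beta}$. For $\varepsilon<k^{-\beta}$, its entropy is at most $k\log(3k^{-\beta}/\varepsilon)\le C\varepsilon^{-1/\beta}$. For larger $\varepsilon$, its entropy is zero.

For the other two cases, let $B_j$ be the ball of radius $\varrho=\sqrt{k/n}\le1$ in the span of $\phi_{j1},\dots,\phi_{jk}$. Note that $\varrho\le\bar p^{\,\kappa-1/2}k^{-\beta}$. Only radii $\varepsilon<\varrho$ need checking.

*Case 2.* Let $\mathcal S$ be the convex hull of $\bigcup_jB_j$. Its Gaussian width is at most $\varrho(\sqrt k+\sqrt{2\log\bar p})$. Sudakov's inequality therefore bounds its entropy by $Ck\varrho^2/\varepsilon^2$.

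If $\beta\le1/2$, then $\varrho\le k^{-\beta}$, and this bound is at most $Ck(\varrho/\varepsilon)^{1/\beta}\le C\varepsilon^{-1/\beta}$.

If $1/2<\beta<1$, the bound is at most $Cd(d^{-\beta}/\varepsilon)^2$. This is at most $C\varepsilon^{-1/\beta}$ when $\varepsilon\ge d^{-\beta}$. For smaller $\varepsilon$, refining the cover in dimension $d$ adds at most $d\log(3d^{-\beta}/\varepsilon)\le C\varepsilon^{-1/\beta}$.

*Case 3.* Let $\mathcal S=\bigcup_jB_j$. Here $\varrho\le k^{-\beta}$, and the entropy is at most $\log\bar p+k\log(3\varrho/\varepsilon)\le C\varepsilon^{-1/\beta}$.

(b) For $\beta\le1$, take the non-decreasing functions from $[0,1]$ to $[0,1]$. This convex class has entropy $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). For $\beta>1$, take $\{\mathbf 1_{(\tau,1]}:0\le\tau\le1\}$, which has entropy $O(\log(e/\varepsilon))$.

Both classes contain the constants $0$ and $1$ and every step $\mathbf 1_{(\tau,1]}$. Such a step is both a single piece and a function with two constant pieces and a unit jump at $\tau$. ∎
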